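# A Square Law for Demand Response with Limited Secret Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator that buys demand response (DR) cannot observe what its agents would otherwise have consumed. Self-reported baseline mechanisms deal with this through a lottery whose result stays hidden until the agents have reported. With retail price $\pi^e$ and marginal utility $\pi$, the mechanisms of Muthirayan, Kalathil, Poolla and Varaiya call an agent with probability at most $\alpha=\pi^e/\pi$. They therefore need about $1/\alpha$ groups of agents, or *pods*. We determine how far this lottery can be shrunk in their piecewise linear model, over all truthful, voluntary mechanisms that always meet the reduction target.

Suppose agents share one marginal utility, baselines have a nonincreasing density, and an agent with no load gains nothing. Then a hidden draw with collision probability $\chi$ costs at least what their baseline-only cost formula gives with $\alpha$ replaced by $\min(\alpha,\alpha^2/\chi)$. For uniform baselines and large targets, a *rounding mechanism* attains this bound with any number $M\le1/\alpha$ of pods. So the hidden lottery can be removed, at the price of squaring $\alpha$. For $M<1/\alpha$ equally likely pods and large targets, we also find the exact worst-case cost when only the mean baseline and the largest marginal utility are known.

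## I. Introduction

DR programs pay consumers to use less electricity during peak events. The reduction is measured from a *baseline*, the consumption that would have occurred without the program. Only the consumer knows this quantity, and it gains by overstating it.

Muthirayan et al. [1] ask each agent to report its baseline before it learns whether it will be called. An agent that is not called must pay for the energy it reported. With linear rewards, this deters inflation only if the call probability is at most $\alpha=\pi^e/\pi$. For large targets, their baseline-only mechanism costs

$$\phi_{\rm BO}=\frac{\pi^e(1+\theta)}{\alpha}-\pi^e \tag{1}$$

per kWh, where $\pi$ is the largest marginal utility and $\theta$ is a normalized recruitment cost.

This design depends on keeping the draw secret. An agent that learns it will be called, or that can revise its report afterwards, can collect an arbitrarily large reward. The design also needs about $1/\alpha$ separately callable pods, each able to deliver the whole target. We ask whether these requirements come from the use of linear payments or from the problem itself.

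### A. Our Contributions

We use the consumer model and cost metric of [1], and allow arbitrary payments and unlimited public randomness. Mechanisms must be truthful and voluntary, and must always meet the target. We call a mechanism *fair* if an agent with no load gains nothing. Our lower bounds hold for every target, and our upper bounds are limits for large targets.

1. **A square law.** Suppose agents share one marginal utility and baselines have a nonincreasing density. A fair mechanism whose hidden draw has at most $M\le1/\alpha$ outcomes costs at least (1) with $\alpha$ replaced by $M\alpha^2$. More generally, the bound depends on the collision probability of the draw (Theorem 2).
2. **Optimal mechanisms.** Billing agents for a rounded-down consumption attains this bound for uniform baselines. With $M<1/\alpha$ equally likely outcomes, rounding is optimal among fair mechanisms for every nonincreasing density of bounded support (Theorem 3).
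3. **The exact worst case.** Suppose only the mean baseline and a bound $\pi_{\max}$ on marginal utilities are known. With $M<\pi_{\max}/\pi^e$ equally likely outcomes, rounding to a geometric grid is minimax optimal among all mechanisms, fair or not (Theorem 4).
4. **Unequal marginal utilities.** Suppose marginal utilities are independent of baselines and large relative to $M\pi^e$. Then one grid is nearly minimax optimal among fair mechanisms with $M$ equally likely outcomes, whatever the distribution of marginal utilities (Theorem 5).

### B. Related Work

The closest work is [1], whose lower bound and cap on the call probability concern linear rewards and penalties. Later self-reporting schemes treat smooth utilities, and also control inflation by making calls rare [2], [3]. The mechanism in [4] treats general costs and random baselines by testing reports over a long sequence of days. Astier and Léautier [5] relate incentive compatible rebates to critical peak pricing. We know of no earlier lower bound on DR cost in terms of hidden randomness, and no optimal mechanism for call probabilities above the cap.

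Devanur et al. [6] study revenue maximization for the same utility functions, without a retail alternative. They find that deterministic prices are optimal under a regularity condition. Dobzinski and Dughmi [7] separate truthfulness in expectation from universal truthfulness under computational constraints. Our separation involves no such constraint.

We borrow several tools. Discontinuous incentives, or notches, were studied by Blinder and Rosen [8]. Randomly shifted geometric grids are standard in online algorithms [9]. Example 2 uses the hat-guessing approach to derandomization of [10]. Proposition 3 adapts Riesz's rising sun argument [11].

## II. Problem Formulation

| Symbol | Meaning |
|---|---|
| $b_k,\ \pi_k$ | baseline and marginal utility of agent $k$ |
| $f_k,\ \mu_k$ | reports of these quantities |
| $\pi^e,\ \pi^o$ | retail price, recruitment cost per agent |
| $D,\ N,\ m$ | target, number of agents, number of events |
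| $\sigma_i,\ \chi$ | probability of hidden outcome $i$, and $\sum_i\sigma_i^2$ |
| $\alpha,\ \beta$ | $\pi^e/\pi$ and $M\pi^e/\pi$ |

### A. Consumer Model

An agent of type $(b,\pi)$, with $b\ge0$ and $\pi>\pi^e$, may consume any $q\ge0$. It obtains utility $\pi\min(q,b)$ and pays $\pi^eq$ at retail. Outside the program it consumes $b$. Agents are risk neutral. Types are private and i.i.d., with $0<\mathbb E[b]<\infty$.

### B. Aggregator Model

The aggregator must deliver a reduction $D>0$. It pays $\pi^o>0$ for each of $N$ recruited agents, spread over $m$ events. As in [1], each event is analyzed separately. If $\psi$ is the total payout in an event, the cost per kWh is

$$\phi=\frac{\mathbb E[\psi]}{D}+\frac{\pi^o\,\mathbb E[N]}{mD}.$$

We write $\theta=\pi^o/(m\pi^e\mathbb E[b])$.

### C. Event Time-line

*Period 0 (Public information).* The aggregator publishes its rules and any public coins. The rules may depend on the distribution of types.

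*Period 1 (Reporting).* Agents are recruited one at a time and report $(f_k,\mu_k)$. Whether agent $k$ is recruited depends only on the public coins and earlier reports.

*Period 2 (Hidden draw).* The aggregator draws and announces one of finitely many outcomes. Their probabilities $\sigma_i>0$ may depend on the public coins and all reports. The *collision probability* is $\chi=\sum_i\sigma_i^2$.

*Period 3 (Consumption and payment).* Each agent chooses its consumption. Its payment is any function of that consumption, the reports, the public coins and the draw.

All rules are measurable and $\mathbb E[N]<\infty$. Almost surely, no single agent can prevent recruitment from ending.

### D. The Agent's Problem

A mechanism prescribes a consumption for each agent in each outcome. Agents follow the prescription and report truthfully when indifferent.

**Definition 1.** A mechanism is *admissible* if it is:

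- (a) *truthful*: for all public coins and reports of the others, reporting the truth and consuming as prescribed maximizes an agent's net utility, in expectation over the hidden draw;
- (b) *voluntary*: this expected utility is at least the utility outside the program;
- (c) *firm*: almost surely, $\sum_{k\le N}(b_k-q_k)\ge D$ in every outcome of the draw.

It is *fair* if an agent with $b=0$ has expected net utility zero. The class $\mathcal C_M$ consists of the admissible mechanisms in which every $\sigma_i\ge1/M$.

*Remark 1.* The class $\mathcal C_M$ covers a uniform choice among $M$ pods. It also covers any use of $n$ hidden fair bits when $M=2^n$. Mechanisms in $\mathcal C_1$ keep nothing secret. Fairness expresses the concern in [1] that an absent customer should not profit.

## III. The Rounding Mechanism

### A. Mechanism Definition

Fix an integer $M\ge1$.

*Step 1 (Tiers).* The public coins assign to each agent, in i.i.d. fashion, a family of disjoint bounded intervals $(a,c]\subset(0,\infty)$ called *tiers*. Put $\rho(q)=a$ if $q$ lies in the tier $(a,c]$, and $\rho(q)=q$ if it lies in no tier. Let $y(f,\mu)$ be the smallest minimizer over $q\ge0$ of

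$$M\pi^e\rho(q)+\mu(f-q)^+. \tag{2}$$

Since $\rho$ is nondecreasing and left-continuous, $y$ exists and $y\le f$.

*Step 2 (Pods).* Add agents to a pod until their values of $f_k-y(f_k,\mu_k)$ sum to at least $D$. Form $M$ pods in this way.

*Step 3 (Selection).* Call one pod uniformly at random.

*Step 4 (Payments).* An agent that is not called pays the penalty $\pi^e(f-q)^+$. A called agent receives

$$(M-1)\pi^e(f-q)+M\pi^e\big(q-\rho(q)\big). \tag{3}$$

The first term in (3) is the largest linear reward that does not invite inflation. When $M\pi^e<\pi$, it is too small to buy any reduction. The second term supplies the missing incentive to agents whose baselines lie just above a tier.

We usually specify tiers through *cells*. Fix $\pi$ with $\beta=M\pi^e/\pi<1$, and a family of disjoint intervals $(a,z]$. The tier of the cell $(a,z]$ is $(a,c]$, where

$$c=z-\beta(z-a).$$

### B. Agent Decisions

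For a random agent, put $y=y(b,\pi)$ and

$$L=\mathbb E[b-\rho(y)],\qquad R=\mathbb E[b-y]/M.$$

**Theorem 1.** *Suppose $R>0$.*

- *(a) The rounding mechanism is fair and belongs to $\mathcal C_M$.*
- *(b) Called agents consume $y$ and the others consume $b$. In no outcome is an agent worse off than outside the program.*
- *(c) As $D\to\infty$,*

$$\phi\to\pi^e\,\frac{L+\theta\mathbb E[b]}{R}-\pi^e. \tag{4}$$

- *(d) Suppose the tiers come from cells built for the agent's own $\pi$. If $b$ lies in the cell $(a,z]$, then $y=\min(b,c)$ and $\rho(y)=a$. If $b$ lies in no cell, then $y=\rho(y)=b$.*

*Proof:* See Appendix C.

For fixed cells, a common $\pi$ and a baseline density $g$, part (d) gives

$$L=\sum_{\rm cells}\int_a^z(b-a)g(b)\,db,\qquad R=\frac1M\sum_{\rm cells}\int_c^z(b-c)g(b)\,db. \tag{5}$$

*Remark 2.* Incentives to report are weak: an agent is indifferent about $\mu$, and about overstating $f$. The second tie also occurs in [1] at its optimal call probability.

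*Example 1.* Let $\pi=2\pi^e$, $M=1$, and let baselines be uniform on $[0,10]$ kWh. The cell $(0,10]$ makes electricity free for anyone who uses at most 5 kWh. Every agent above 5 kWh cuts back to 5. The program sheds $\alpha^2=1/4$ of the expected load with no lottery.

### C. Aggregator Cost

Our main lower bound applies to every hidden draw.

**Theorem 2 (Square law).** *Suppose every marginal utility is at least $\pi>\pi^e$, and put $\alpha=\pi^e/\pi$. Suppose baselines are independent of marginal utilities and have a nonincreasing density on $(0,\infty)$. For a fair admissible mechanism, let*

$$\Gamma=\frac{\mathbb E[\max(\chi,\alpha)]}{\alpha^2}.$$

*Then $\mathbb E[N]\ge\Gamma D/\mathbb E[b]$ and $\mathbb E[\psi]\ge\pi^e(\Gamma-1)D$. Hence*

$$\phi\ge\pi^e(1+\theta)\Gamma-\pi^e.$$

*Proof:* See Appendix D.

A draw with at most $M$ outcomes has $\chi\ge1/M$, whatever their probabilities. Under the same assumptions, therefore,

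$$\phi\ge\frac{\pi^e(1+\theta)}{M\alpha^2}-\pi^e. \tag{6}$$

**Theorem 3.** *Suppose all agents have marginal utility $\pi$.*

- *(a) Let baselines be uniform on $[0,t]$ and let $M\le1/\alpha$. The rounding mechanism with the single tier $(0,(1-M\alpha)t]$ attains (6) as $D\to\infty$.*
- *(b) Let baselines have any nonincreasing density of bounded support, and let $M<1/\alpha$. Every fair mechanism in $\mathcal C_M$ costs at least the infimum of (4) over families of cells.*

*Proof:* See Appendix E.

*Remark 3.* In the setting of part (a), while $M\le1/\alpha$, each hidden bit that is removed doubles the optimal value of $\phi+\pi^e$. No nonlinear payment rule lets a fair mechanism reach (1) with fewer than $1/\alpha$ outcomes.

*Remark 4.* Theorem 2 needs fairness. With baselines uniform on $[0,t]$, a flat payment of $(\pi-\pi^e)t$ for switching off beats (6) at $M=1$. Theorem 4 shows that such payments do not help in the worst case.

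## IV. Geometric Rounding

### A. Mechanism Definition

We now drop the assumption that the baseline distribution is known. For $0<s<1$, define

$$\ell(s)=-\ln(1-s),\qquad h(s)=\ell(s)-s.$$

Each agent receives an independent public offset $\xi$, uniform on $[0,1)$. Its *grid* consists of the points $(1-s)^{j+\xi}$, $j\in\mathbb Z$. *Geometric rounding* takes the intervals between consecutive grid points as cells, built for $\pi_{\max}$.

### B. Aggregator Cost

**Theorem 4.** *Fix $\mathbb E[b]$, suppose $\beta=M\pi^e/\pi_{\max}<1$, and let*

$$\phi_M^*=M\pi^e\min_{0<s<1}\frac{h(s)+\theta\ell(s)}{h(\beta s)}-\pi^e.$$

- *(a) With the minimizing $s$, geometric rounding has $\lim_{D\to\infty}\phi\le\phi_M^*$ for every joint distribution of $(b,\pi)$ with this mean baseline and $\pi\le\pi_{\max}$.*
- *(b) For each $\varepsilon>0$ there is such a distribution under which every mechanism in $\mathcal C_M$, fair or not, has $\phi\ge\phi_M^*-\varepsilon$.*

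*Proof:* See Appendix F.

### C. Unequal Marginal Utilities

The cost $\phi_M^*$ is set by the largest marginal utility. In [1], a second mechanism aims to replace this maximum by an average. Here that can be done by taking the whole intervals between grid points as tiers. We call this *contiguous rounding*. Define

$$K=\min_{0<s<1}\frac{2\,(h(s)+\theta\ell(s))}{s^2},\qquad \phi^\circ=\frac{K}{M\pi^e\,\mathbb E[1/\pi^2]}.$$

**Theorem 5.** *Fix $\mathbb E[b]$ and a distribution of marginal utilities with $M\pi^e/\pi\le\delta<1$. Let baselines be independent of marginal utilities.*

- *(a) With the $s$ that attains $K$, contiguous rounding has $\lim_{D\to\infty}\phi\le(1+\delta)^4\phi^\circ$ for every baseline distribution with this mean.*
- *(b) For each $\varepsilon>0$ there is such a baseline distribution under which every fair mechanism in $\mathcal C_M$ has $\phi\ge(1-\delta)^3\phi^\circ-\varepsilon$.*

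*Proof:* See Appendix G.

*Remark 5.* The bounds agree as $\delta\to0$, and the grid depends only on $\theta$. The benchmark in [1] is governed by $\mathbb E[1/\pi]$. With few pods, $\mathbb E[1/\pi^2]$ takes its place.

## V. Case Study

### A. The Cost of Fewer Pods

We use the values from [1]: $\pi^e=0.15$ and $\pi=\pi_{\max}=1.30$ dollars per kWh, $\pi^o=2$ dollars, $m=10$ and $\mathbb E[b]=5$ kWh. Then $1/\alpha\approx8.67$, and (1) gives 1.50 dollars per kWh. The table shows optimal costs for large targets, in the same units.

| Pods $M$ | 8 | 4 | 2 | 1 |
|---|---|---|---|---|
| Uniform baselines, fair mechanisms (Theorem 3) | 1.63 | 3.42 | 6.99 | 14.12 |
| Worst-case baselines (Theorem 4) | 2.3 | 6.9 | 15.5 | 32.6 |

### B. A Program with No Coins

The other agents' reports can replace the public offsets, even if baselines are chosen adversarially.

*Example 2.* Take $M=1$ and a fixed set of $N>2/\alpha$ agents with common marginal utility $\pi$. Assume only that every $b_k\ge\Delta$, for a known $\Delta>0$. Give agent $k$ the cells $(\xi_k+j\Delta,\ \xi_k+(j+1)\Delta]$, $j\ge0$, where $\xi_k\in[0,\Delta)$ and

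$$\xi_k\equiv \frac{k\Delta}{N}-\sum_{j\ne k}f_j \pmod\Delta.$$

No report affects its sender's payment, so truthful reporting is optimal.

The position $v_k\in(0,\Delta]$ of $b_k$ in its cell is congruent to $\sum_jb_j-k\Delta/N$. These positions are equally spaced, whatever the baselines. By Theorem 1(d), agent $k$ reduces by $(v_k-(1-\alpha)\Delta)^+$. Comparing the sum of this monotone function with its integral gives a total reduction of at least $N\alpha^2\Delta/2-\alpha\Delta$. Also $\sum_kv_k\le(N+1)\Delta/2$. By (3), the payout per delivered kWh is at most

$$\pi^e\,\frac{N+1}{N\alpha^2-2\alpha}-\pi^e.$$

This tends to $\pi^e/\alpha^2-\pi^e$, the payout bound of Theorem 2 at $\chi=1$.

## VI. Conclusion

In the piecewise linear model, the cap on the call probability can be exceeded, and the lottery can be removed altogether. For fair mechanisms with uniform baselines and a common marginal utility, the exact price of using $M\le1/\alpha$ pods is to replace $\alpha$ by $M\alpha^2$. We have not determined the exact optimum for a general distribution of marginal utilities. Smooth utilities and mechanisms that link several events are also outside our results.

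## Appendix

### A. Mathematical Preliminaries

We use two facts about i.i.d. nonnegative variables $X_k$ with finite mean [12]. *Wald's equation* says that $\mathbb E[\sum_{k\le N}X_k]=\mathbb E[N]\mathbb E[X_1]$ for a stopping time $N$ of finite mean. If $\mathbb E[X_1]>0$ and $N$ is the first time the sum reaches $D$, the *elementary renewal theorem* says that $\mathbb E[N]$ is finite and $\mathbb E[N]/D\to1/\mathbb E[X_1]$.

Since $h(s)=\sum_{n\ge2}s^n/n$, for $0\le\beta\le1$ we have

$$\frac{s^2}{2}\le h(s)\le\frac{s^2}{2(1-s)},\qquad h(\beta s)\le\beta h(s). \tag{7}$$

For $a=(1-s)z>0$, direct integration gives

$$\int_a^z\frac{b-a}{b^2}\,db=h(s),\qquad\int_a^z\frac{db}{b}=\ell(s). \tag{8}$$

### B. Three Intermediate Results

Fix an admissible mechanism and an agent $k$. Condition on the public coins and all other types, and suppose $k$ is recruited. This does not change the distribution of its own type. Fix its marginal utility $\pi$, and put $\alpha=\pi^e/\pi$.

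For baseline $b$, let $q_i$ be the prescribed consumption in outcome $i$. Let $\pi^eB(b)$ be the expected retail bill net of program payments. Define

$$x_i=(b-q_i)^+,\qquad\lambda_i=\sigma_i/\alpha,\qquad\bar x(b)=\sum_i\sigma_ix_i,$$

$$A(b)=B(b)+\sum_i\lambda_ix_i,\qquad U(b)=b-A(b).$$

Both $x_i$ and $\lambda_i$ depend on $b$. The agent's bill plus its lost utility is $\pi^eA$ in expectation, and its gain from the program is $\pi^eU$. Its expected payout $\pi^eP(b)$ satisfies

$$P\ \ge\ b-B-\bar x\ =\ U+(1/\alpha-1)\,\bar x. \tag{9}$$

Firmness gives $\mathbb E[\sum_{k\le N}\bar x_k]\ge D$. Summing over agents therefore yields the following principle. If a constant $\Phi\ge0$ satisfies

$$\mathbb E[P]+\theta\mathbb E[b]\ge\Phi\,\mathbb E[\bar x] \tag{10}$$

under every such conditioning, with expectations over the agent's own type, then $\phi\ge\pi^e\Phi$.

**Proposition 1.** *For $0\le v\le b$,*

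$$A(b-v)\le B(b)+\sum_i\lambda_i(x_i-v)^+=A(b)-\sum_i\lambda_i\min(x_i,v). \tag{11}$$

*The function $A$ is nondecreasing and $(1/\alpha)$-Lipschitz, $U\ge0$, and $B\ge A(0)$. For a fair mechanism, $A(0)=0$.*

*Proof:* An agent with baseline $b'$ can report $b$ and consume as prescribed for $b$. Hence

$$A(b')\le B(b)+\sum_i\lambda_i(b'-q_i)^+.$$

Taking $b'=b-v$ gives (11) and monotonicity. Taking $b'>b$ gives $A(b')\le A(b)+(b'-b)/\alpha$. Taking $b'=0$ gives $B\ge A(0)$. The other claims restate voluntariness and fairness. ∎

The next inequality is the source of the square.

**Proposition 2.** *For a fair mechanism and every $t>0$,*

$$\int_0^t\sum_i\lambda_i\max(\lambda_i,1)\,x_i\,db\ \le\ \int_0^t\big(b-B(b)\big)\,db.$$

*Proof:* Since $b-B=U+\sum_i\lambda_ix_i$, we must show that $\int_0^tQ\le\int_0^tU$, where

$$Q(b)=\sum_i\lambda_i(\lambda_i-1)^+x_i.$$

Take a point $b$ at which $A$ is differentiable and $Q(b)>0$. Put $I=\{i:\lambda_i>1,\ x_i>0\}$ and $X=\max_{i\in I}x_i$. We use (11) three times.

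- Letting $v\to0$ gives $\lambda_i-1\le A'(b)-1=-U'(b)$ for each $i\in I$.
- Taking $v=X$ gives $\sum_{i\in I}\lambda_ix_i\le\int_{b-X}^bA'(a)\,da$.
- For $0\le v\le X$, it gives $A(b)-A(b-v)\ge v$, that is, $U(b-v)\ge U(b)$.

Let $S$ be the closed set of pairs $0\le a\le b\le t$ with $U(b)=\min_{[a,b]}U$. The three facts imply that, for almost every $b$,

$$Q(b)\le\big(-U'(b)\big)^+\int_0^bA'(a)\,\mathbf 1_S(a,b)\,da.$$

Now fix $a$ and let $n(b)=\min_{[a,b]}U$. This function is Lipschitz, nonincreasing and nonnegative. Wherever $n=U$, the nonnegative function $U-n$ has a minimum. So $n'=U'$ almost everywhere on that set, and

$$\int_a^t\big(-U'(b)\big)^+\mathbf 1_S(a,b)\,db\le n(a)-n(t)\le U(a).$$

Exchange the order of integration and use $A'=1-U'$ and $U(0)=0$:

$$\int_0^tQ\le\int_0^tA'U=\int_0^tU-\tfrac12U(t)^2\le\int_0^tU.\qquad∎$$

The last result compares a mechanism in $\mathcal C_M$ with a rounding mechanism.

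**Proposition 3.** *Consider a fair mechanism in $\mathcal C_M$, with $\beta=M\alpha<1$. Let $g\ge0$ be nonincreasing and integrable on $(0,t]$. There is a family of cells in $(0,t]$ such that, with $L$ and $R$ as in (5):*

- *(a) $\int_0^t\bar xg\le R$;*
- *(b) $\int_0^tUg\ge L-R/\alpha\ge0$;*
- *(c) for any marginal utility $\pi'$, the agent gains at least $\pi^e(b'-a)$ if its baseline $b'$ lies in a tier $(a,c]$.*

*Parts (a) and (b) use only the following: $A$ is continuous and nondecreasing, $0\le A(b)\le b$, and (11) holds with every $\lambda_i\ge1/\beta$.*

*Proof:* Put $u(b)=\beta\sum_i\lambda_ix_i=M\bar x(b)$. Then $x_i\le u(b)$ for every $i$. Also $u(b)\le b$, by (11) with $v=b$. For $0\le v\le u(b)$ we have

$$\sum_i\lambda_i\min(x_i,v)\ge v/\beta.$$

Indeed, either some $x_i\ge v$, or the sum equals $u(b)/\beta$. So $W(b)=A(b)-b/\beta$ satisfies $W(b-v)\le W(b)$ for these $v$.

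Let $(p,r)$ be a component of the open set $\bigcup_{b\le t}(b-u(b),b)$. We claim that

$$W(b')\le W(r)\quad\text{for }p\le b'\le r. \tag{12}$$

For $b'>p$, take the largest maximizer of $W$ on $[b',r]$. If it were below $r$, it would lie in some interval $(b-u(b),b)$ with $b\le r$. Then $b$ would be a larger maximizer. This proves (12) for $b'>p$, and continuity gives $b'=p$.

Assign to this component the cell $(a,z]$ with

$$z=A(r),\qquad a=z-(r-p)/\beta.$$

By (12), $a\ge A(p)\ge0$. Since $A$ is nondecreasing, the cells are disjoint. Also $z\le r$, so $c=z-(r-p)\le p$.

(a) If $u(b)>0$, then $b\in(p,r]$ for some component, and $u(b)\le b-p$. Because $g$ is nonincreasing, shifting $(p,r]$ left onto $(c,z]$ gives

$$\int_p^r(b-p)g\le\int_c^z(b-c)g.$$

Sum over components and divide by $M$.

(b) Let $b\in(a,z]$. If $b\le p$, then $A(b)\le A(p)\le a$. If $b>p$, then (12) gives

$$A(b)\le z-(r-b)/\beta\le z-(z-b)/\beta=a+(b-c)/\beta.$$

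In both cases $U(b)\ge b-a-(b-c)^+/\beta\ge0$. Integrate over the cells, and use $U\ge0$ elsewhere.

(c) Choose intervals $(b_n-u(b_n),b_n)\subset(p,r)$ whose left endpoints tend to $p$. The report $(b_n,\pi)$ is always prescribed a consumption of at least $b_n-u(b_n)\ge p\ge c$. So an agent of type $(b',\pi')$ with $b'\le c$ loses no utility by imitating it. By (12), its bill in units of $\pi^e$ is

$$B(b_n)=A(b_n)-\frac{u(b_n)}{\beta}\le z-\frac{r-b_n+u(b_n)}{\beta}.$$

The right side tends to $a$. Truthfulness gives the claim. ∎

### C. Proof of Theorem 1

(a), (b) We compute the agent's bill plus its lost utility. If it is not called, this is $\pi^e\max(f,q)+\pi(b-q)^+$, which $q=b$ minimizes. If it is called, (3) gives

$$M\pi^e\rho(q)+\pi(b-q)^+-(M-1)\pi^ef,$$

which $q=y(b,\pi)$ minimizes. The call probability is $1/M$ for all reports. So the expected total is

$$\frac{M-1}{M}\,\pi^e(b-f)^++\frac1M\min_q\big[M\pi^e\rho(q)+\pi(b-q)^+\big].$$

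Truthful reporting minimizes this, and the value is zero when $b=0$. A truthful agent can always consume $b$ and receive a nonnegative payment. By Step 2, the called pod delivers at least $D$.

(c) The renewal theorem, applied to each pod, gives $\mathbb E[N]/D\to1/R$. A called agent receives $M\pi^e(b-\rho(y))-\pi^e(b-y)$. Wald's equation then gives $\mathbb E[\psi]=\pi^e(L-R)\mathbb E[N]$, and (4) follows.

(d) The agent minimizes $\rho(q)+(b-q)/\beta$ over $q\le b$. If $q<b$ lies in no tier, the value exceeds $b$. If $q$ lies in the tier of a cell $(a',z']$ with $z'<b$, the value is at least $z'+(b-z')/\beta>b$. This settles the case where $b$ lies in no cell. If $b\in(a,z]$, the best point of its own tier is $\min(b,c)$, with value $a+(b-c)^+/\beta\le b$. ∎

### D. Proof of Theorem 2

A nonincreasing density is a mixture of uniform densities on intervals $[0,t]$. So Proposition 2 holds with expectations over $b$ in place of integrals.

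Put $\gamma_i=\sigma_i\max(\sigma_i,\alpha)/\alpha^2$, with the $\alpha$ of the theorem. Every agent has $\lambda_i\max(\lambda_i,1)\ge\gamma_i\ge\sigma_i$. Using $B\ge0$ and (9), each recruited agent satisfies

$$\mathbb E\Big[\sum_i\gamma_ix_i\Big]\le\mathbb E[b],\qquad\mathbb E\Big[\sum_i(\gamma_i-\sigma_i)x_i\Big]\le\mathbb E[P].$$

Sum over agents. In each outcome $i$, the agents' values of $x_i$ total at least $D$. Hence

$$D\,\mathbb E\Big[\sum_i\gamma_i\Big]\le\mathbb E[N]\,\mathbb E[b],\qquad\pi^eD\,\mathbb E\Big[\sum_i\gamma_i-1\Big]\le\mathbb E[\psi].$$

Finally, $\sum_i\gamma_i\ge\max(\chi,\alpha)/\alpha^2$. ∎

### E. Proof of Theorem 3

(a) If $M\alpha<1$, apply (5) to the cell $(0,t]$. This gives $L=\mathbb E[b]$ and $R=M\alpha^2\mathbb E[b]$. If $M\alpha=1$, the tier is empty and $y=0$, so the same formulas hold. Substitute them in (4).

(b) Let $w$ be the infimum of $(L+\theta\mathbb E[b])/R$ over families of cells with $R>0$. Every family has $L\ge R/\alpha$, so $w\ge1/\alpha$. For the cells of Proposition 3,

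$$\mathbb E[U]+\theta\mathbb E[b]\ \ge\ L-R/\alpha+\theta\mathbb E[b]\ \ge\ (w-1/\alpha)R\ \ge\ (w-1/\alpha)\mathbb E[\bar x].$$

By (9), condition (10) holds with $\Phi=w-1$. ∎

### F. Proof of Theorem 4

The ratio defining $\phi_M^*$ diverges as $s\to0$ and as $s\to1$, so its minimum exists. Put $\alpha=\pi^e/\pi_{\max}$ and $w=1+\phi_M^*/\pi^e$. By (7), $w\ge1/\alpha$.

(a) First suppose $\pi=\pi_{\max}$. For fixed $b>0$, let $z$ be the upper end of its cell. The ratio $v=b/z$ has density $1/(v\ell(s))$ on $(1-s,1]$. By Theorem 1(d) and (8),

$$L=\mathbb E[b]\,\frac{h(s)}{\ell(s)},\qquad R=\mathbb E[b]\,\frac{h(\beta s)}{M\ell(s)}.$$

Thus $(L+\theta\mathbb E[b])/R=w$.

For $\pi<\pi_{\max}$, put $y=y(b,\pi_{\max})$ and $y'=y(b,\pi)$. Their optimality in (2) gives

$$\pi(y-y')\le M\pi^e\big(\rho(y)-\rho(y')\big)\le\pi_{\max}(y-y').$$

So $y'\le y$. Passing to the true marginal utilities therefore raises $R$ by some $d\ge0$, and raises $L$ by at most $d/\alpha\le wd$. The ratio stays at most $w$.

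(b) Give every agent marginal utility $\pi_{\max}$. Let the baseline density be proportional to

$$g(b)=\min(1,b^{-2})\quad\text{on }[0,t],\qquad t>1.$$

Choose the unit of energy so that the mean is as prescribed. Put $Z=\int_0^tbg=\frac12+\ln t$. The constants $C_1,C_2$ below depend on neither $t$ nor the mechanism.

*Step 1: any family of cells.* Consider a cell with $a\ge1$, and put $s=1-a/z$. By (8), it contributes $h(s)$ to $L$, $h(\beta s)/M$ to $R$, and $\ell(s)$ to $Z$. The cells inside $[0,1]$ together contribute at most $\beta^2/(2M)$ to $R$. At most one cell has $a<1<z$, and it contributes at most $h(\beta)/M$ because $g\le b^{-2}$. By the definition of $w$,

$$wR\le L+\theta Z+C_1.$$

*Step 2: types with nonnegative bills.* Write $A=A^+-A^-$ for the positive and negative parts of $A$. Replace $A$ by $A^+$, and set all $x_i=0$ wherever $B(b)<0$. The inequality between the outer terms of (11) still holds. Where $B\ge0$, this is because its right side is nonnegative. Elsewhere it is monotonicity. Proposition 3(a), (b) and Step 1 now give

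$$(w-1/\alpha)\int_{\{B\ge0\}}\bar xg\le\int_0^t(b-A^+)g+\theta Z+C_1. \tag{13}$$

*Step 3: types with negative bills.* Let $T=-A(0)\ge0$ and $F=\{b\le t:B(b)<0<\bar x(b)\}$. If $T=0$, then $F$ is empty. Otherwise put $b_0=\sup\{b\le t:A(b)<0\}>0$.

By (11), $A'\ge1/\beta>1$ almost everywhere on $F$. So $F\cap[0,b_0]$ has measure at most $T$.

If $b\in F$ and $b>b_0$, then $A(b_0)=0>B(b)$. By (11) with $v=b-b_0$, some $x_i$ exceeds $b-b_0$. The same inequality then gives $b\ge A(b)\ge(b-b_0)/\beta$, so $b\le b_0/(1-\beta)$.

Since $\bar xg\le\min(b,1/b)\le2/(1+b)$, these two facts give

$$\int_F\bar xg\le2\ln(1+T)+\ell(\beta).$$

The Lipschitz bound gives $A^-\ge T-1/\alpha$ on $[0,1]$. The function $2w\ln(1+T)-T$ is bounded above, so

$$w\int_F\bar xg\le\int_0^tA^-g+C_2. \tag{14}$$

*Step 4: conclusion.* Add (13) and (14), use (9), and put $C=C_1+C_2$. Since $P\ge0$,

$$(w-1)\int_0^t\bar xg\le\int_0^tPg+\theta Z+C\le\Big(1+\frac{C}{\theta Z}\Big)\Big(\int_0^tPg+\theta Z\Big).$$

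By (10), $\phi\ge\phi_M^*/(1+C/(\theta Z))$. Let $t\to\infty$. ∎

### G. Proof of Theorem 5

Here $\beta=M\pi^e/\pi\le\delta$ varies with the agent.

(a) Let $b$ lie in the tier $(a,a/(1-s)]$. The agent minimizes $\rho(q)+(b-q)/\beta$, so it chooses $b$ or a lower grid point. Going below $a$ never helps, because $\beta<1$. Choosing $a$ lowers $\rho$ by $sa$. Hence $y=a$ if $b\le(1+\beta s)a$, and $y=b$ otherwise.

Put $\eta=\beta s/(1+\beta s)$. The ratio $v=b/a$ has density $1/(v\ell(s))$ on $(1,1/(1-s)]$. By (8) and independence,

$$R=\mathbb E[b]\,\frac{\mathbb E[h(\eta)]}{M\ell(s)},\qquad L=\mathbb E[b]\,\frac{h(s)+s\,\mathbb E[\eta]}{\ell(s)}.$$

By (7), $h(\eta)\ge\beta^2s^2/(2(1+\delta)^2)$ and $s\eta\le2\delta h(s)$. So the limit (4) is at most

$$(1+2\delta)(1+\delta)^2\,\frac{\pi^eMK}{\mathbb E[\beta^2]}\le(1+\delta)^4\phi^\circ.$$

(b) Use $g$ and $Z$ from Appendix F. Let $V\ge0$ be the infimum of $\int_0^tUg$ over the agent's possible marginal utilities. By (9), $\int_0^tPg\ge V$ for each of them.

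Fix $\pi$ and take its cells from Proposition 3. Since $c-a=(1-\beta)(z-a)$ and $g$ is nonincreasing, part (c) gives

$$V\ge\sum_{\rm cells}\int_a^c(b-a)g\ge(1-\delta)^2L.$$

By (7) and the definition of $K$,

$$h(\beta s)\le\frac{\beta^2\,(h(s)+\theta\ell(s))}{(1-\delta)K},\qquad\frac{\beta^2}{2}+h(\beta)\le\frac{\beta^2}{1-\delta}.$$

Counting cells as in Step 1 of Appendix F therefore yields

$$\int_0^t\bar xg\le R\le\frac{\beta^2\,(L+\theta Z+K)}{M(1-\delta)K}\le\frac{\beta^2\,(V+\theta Z+K)}{M(1-\delta)^3K}.$$

Average over $\pi$ and apply (10):

$$\phi\ge\frac{(1-\delta)^3\phi^\circ}{1+K/(\theta Z)}.$$

Let $t\to\infty$. ∎
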